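# Minimax Rates for Multi-Kink Quantile Regression with Group-Specific Kinks in Panels of Any Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneity pursuit in the panel multi-kink quantile regression model of Sun, Wan, Zhang and Zhong (2024) starts from individual fits, and therefore needs long panels. We determine what is possible when the number $n$ of periods is fixed and only the number $m$ of individuals grows. We consider $G\ge3$ latent quantile curves in one covariate, each having kinks, with no kink shared between curves. Observations are i.i.d. within individuals. Each individual has its own unknown joint density of error and covariate, which is Hölder smooth of order $s>1$ and satisfies tail and positivity conditions.

The parametric rate is attainable exactly when $n\ge G$. For $2\le n<G$, the minimax rate for slopes is $\{m(\log m)^{n-2}\}^{-(s-1)/(2s+1)}$. Even one observation per individual identifies every curve, provided that $s>3$ and two nondegeneracy conditions hold. The minimax rate is then $m^{-(s-d)/(2s+1)}$. Here $d=0$ for a kink, $d=1$ for a slope between two kinks, $d=2$ for an outer slope of a curve with several kinks, and $d=3$ for a slope of a one-kink curve. The smoothness threshold $3$ is sharp.

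**Keywords:** Common structure, identification, minimax lower bound, multi-kink quantile regression, short panels.

## 1 Introduction

Latent groups allow a panel model to describe heterogeneous individuals with few parameters. Sun et al. (2024) combine them with the kink models of Hansen (2017) and Zhong et al. (2022). In their multi-kink quantile regression (MKQR) model, the conditional quantile of each individual is continuous and piecewise linear, and its coefficients take finitely many values. They fit each individual, group the estimates, and pool. The pooled estimator converges at rate $N^{-1/2}$, where $N$ is the total sample size. This rate leaves little room for improvement. The requirement of long individual series, noted in their Remark 2, leaves much more.

There are two established ways to learn latent groups. The first classifies the individuals (Bonhomme and Manresa, 2015; Ke et al., 2016; Su et al., 2016; Zhang et al., 2019), and consistent classification needs a growing number of periods.

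The second treats the sample as a mixture and restricts the component distributions. Cross-sectional results use independence of the errors from a covariate (Hunter and Young, 2012; Wu and Yao, 2016; Kitamura and Laage, 2018) or symmetry (Butucea et al., 2017). Results for repeated measurements assume finitely many component distributions (Vandermeulen and Scott, 2019; Wei and Nguyen, 2022). The MKQR model supplies none of these restrictions, because members of a group share only one quantile curve. Kitamura and Laage (2018) point out that conditional mean restrictions alone do not identify a mixture, even with parametric regression functions. For the limited information in short-panel quantile restrictions, see also Rosen (2012) and Khan and Tamer (2026).

We show that the kinks can take the place of both long panels and such distributional restrictions. Suppose that the densities are smooth and that each kink belongs to one curve only. The singularity of the pooled distribution at a kink is then produced by one group, and it describes that group. For $G\ge3$ groups, under the conditions of Section 2, we obtain three results.

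First, we find the minimax rates with one observation per individual. They require smoothness $s>3$, a nonzero derivative of the error density at the quantile, and distinct lines for segments that could otherwise be confused. There are four different rates, and a curve with several kinks is easier to estimate than a curve with one.

Second, we find the minimax rates for every fixed $n\ge2$ and $s>1$, including the logarithmic factors. The second period brings all slopes to the exponent $(s-1)/(2s+1)$. Each further period multiplies the effective sample size for slopes only by $\log m$, until the rate jumps to $N^{-1/2}$ at $n=G$.

Third, we construct observationally equivalent models. With one period, identification can fail if $s\le3$, or at the median with symmetric errors. With any $n<G$, it can fail if kinks are shared.

To our knowledge, neither the one-period identification result nor the slope rates for $n<G$ have been obtained before. Several ingredients have precedents.

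- Regression kink designs use a jump in a first derivative to isolate a latent subpopulation (Card et al., 2015; Chen et al., 2020). We also need the second and third derivatives, since no treatment or assignment rule is observed.
- The exponent $s/(2s+1)$ for locating a kink in a single smooth signal, and the zero-crossing method that attains it, are due to Goldenshluger et al. (2006). Kaddoura (2026) gives minimax rates for the different problem of dating kinks in time in a panel.
- The product of group restrictions used for $n\ge G$ is the device of generalized principal component analysis (Vidal et al., 2005).
- Our dyadic index sets are the hyperbolic crosses of approximation theory (Dũng et al., 2018).

Section 2 gives the model, Section 3 the estimator and Section 4 the theorems. All proofs are in the Supplement that follows the references.

## 2 Modelling Strategy

We observe $(y_{ij},x_{ij})\in\mathbb R\times[0,1]$ for $i\le m$ and $j\le n$, so that $N=mn$. There are no additional covariates. Fix $\tau\in(0,1)$, and write $\psi(e)=\tau-I(e<0)$ and $\rho_\tau(e)=e\psi(e)$.

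A common structure on the coefficients produces finitely many distinct continuous curves
$$q_g(x)=c_{g,k}+\alpha_{g,k}x\quad\text{for } t_{g,k-1}\le x\le t_{g,k},\qquad k=1,\dots,K_g+1,\quad g=1,\dots,G,\tag{2.1}$$
where $t_{g,0}=0$ and $t_{g,K_g+1}=1$. We call $g$ a *type*. The first and last slopes of a curve are *outer*, and the others are *inner*.

Individuals are i.i.d. Individual $i$ has a latent type $g_i$ and a latent density $f_i$. Given $(g_i,f_i)$, the pairs $(e_{ij},x_{ij})$ are i.i.d. with density $f_i$, and $y_{ij}=q_{g_i}(x_{ij})+e_{ij}$. The quantile restriction is
$$\int\psi(e)f_i(e,x)\,de=0\quad\text{for all }x.\tag{2.2}$$
The covariate may thus be correlated with the type. The error distribution may vary with the covariate and between individuals of the same type.

Let $s>1$ and $s_0=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the supremum norms of the derivatives up to order $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. Put
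$$W(e)=(1+e^2)^{-2},\qquad \|f\|_s=\sup_{a\in\mathbb R}\frac{\|f\|_{C^s([a,a+1]\times[0,1])}}{W(a)}.$$
This weight allows normal and $t(3)$ errors. For a constant $L\ge2$, we impose the following conditions.

**(C1)** For all $g$ and $k$: $K_g\ge1$, $|c_{g,k}|\le L$, $|\alpha_{g,k}|\le L$, $|\alpha_{g,k+1}-\alpha_{g,k}|\ge1/L$ and $P(g_i=g)\ge1/L$.

**(C2)** The kinks $t_{g,k}$, over all $g$ and $1\le k\le K_g$, are at least $1/L$ from one another and from $0$ and $1$.

**(C3)** Almost surely, $\|f_i\|_s\le L$, and $f_i(q_{g}(t)-q_{g_i}(t),t)\ge1/L$ for every kink $t$ of $q_{g_i}$ and every $g$, including $g=g_i$.

For $n=1$ only, we add two nondegeneracy conditions.

**(C4)** $|E\{\partial_ef_i(0,t)\mid g_i=g\}|\ge1/L$ for every $g$ and every kink $t$ of $q_g$.

**(C5)** If two kinks $t<t'$ are not consecutive kinks of one curve, then the coefficient vectors of the line leaving $t$ and the line entering $t'$ are at least $1/L$ apart.

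Let $\mathcal P_n(s,L)$ be the resulting class of models with a given $G\ge3$. Types are labelled in the order of their first kinks. Slopes and intercepts may be shared between types. Kinks may not, so (C2) excludes the simulation design of Sun et al. (2024). Theorem 4.3 shows that this condition cannot simply be removed.

We end the section with the reason why one period can suffice. At a kink $t$ of type $g$, let $v=q_g(t)$, let $\alpha_-$ and $\alpha_+$ be the left and right slopes, and put
$$\beta=\alpha_+-\alpha_-,\qquad \bar\alpha=\frac{\alpha_-+\alpha_+}2,\qquad H(z,x)=E\Big\{I(g_i=g)\int_{-z}^0f_i(e,x)\,de\Big\}.$$
Consider the pooled loss $E\{\rho_\tau(y-b-a(x-t))\mid x\}$ multiplied by the density of $x$. Let $M_d(b,a)$ be the jump at $x=t$ of its $d$th derivative, divided by $d!$. For $s>3$, the calculation in Section B gives
$$M_1(b,a)=\beta H(v-b,t),\quad M_2(v,a)=\beta(\bar\alpha-a)H_z(0,t),\quad M_3(v,\bar\alpha)=\frac{\beta^2}{24}\,\partial_b^2M_1(v,0).\tag{2.3}$$
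The first jump determines $v$ and the sign of $\beta$. The second determines $\bar\alpha$. Under (C4), the third determines $\beta^2$.

## 3 Estimation Procedure

The procedure uses $s$ and $L$, but not $G$ or the $K_g$. Split the individuals into three nearly equal parts, and write $\mathbb P_1,\mathbb P_2,\mathbb P_3$ for the averages over them. Set
$$h=m^{-1/(2s+1)},\qquad h_*=\{m(\log m)^{n-2}\}^{-1/(2s+1)}.$$
For $0\le d\le s_0$, choose a bounded function $k_d$ that vanishes outside $(1/2,1]$ and satisfies $\int k_d(u)u^l\,du=I(l=d)$ for $0\le l\le s_0$. Define
$$\kappa_{d,\lambda}(u)=\lambda^{-d-1}\{k_d(u/\lambda)-(-1)^dk_d(-u/\lambda)\},\qquad X^{(d)}_{ij}(t,\lambda)=\kappa_{d,\lambda}(x_{ij}-t)\arctan y_{ij}.$$

**Stage 1. Kink locations.**

*Step 1.* On a grid of mesh $h/2$ in $[h,1-h]$, flag the points $t_0$ with $|\mathbb P_1X^{(1)}_{i1}(t_0,h/2)|>1/\log m$. Merge flagged points that are at most $h$ apart, and keep one point $\tilde t$ from each cluster.

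*Step 2.* For each $\tilde t$, let $\hat t$ minimize $|\hat B(x)|$ over $|x-\tilde t|\le h/2$, where
$$\hat B(x)=\sum_{d=0}^{s_0}(x-\tilde t)^d\,\mathbb P_2X^{(d)}_{i1}(\tilde t,h).$$

**Stage 2. Grouping the kinks and estimating the slopes.**

*Stage 2.1. One period.* For each $\hat t$, put
$$\hat M_d(b,a)=\mathbb P_3\,\kappa_{d,h}(x_{i1}-\hat t)\,\rho_\tau\{y_{i1}-b-a(x_{i1}-\hat t)\}.$$
Let $\hat v$ minimize $|\hat M_1(b,0)|$ over $|b|\le2L$, and let $\hat a$ minimize $|\hat M_2(\hat v,a)|$ over $|a|\le L$. Choose weights with $\sum_{l=0}^{s_0}w_l\,l^j=2I(j=2)$ for $0\le j\le s_0$, and set
$$\hat M''=h^{-2}\sum_{l=0}^{s_0}w_l\hat M_1(\hat v+lh,0),\qquad \hat\beta=\operatorname{sign}\{\hat M_1(\hat v-1,0)\}\,\big|24\hat M_3(\hat v,\hat a)/\hat M''\big|^{1/2}.$$

The lines through $(\hat t,\hat v)$ with slopes $\hat a\mp\hat\beta/2$ estimate the entering and leaving lines. Link $\hat t<\hat t'$ if the line leaving $\hat t$ and the line entering $\hat t'$ have coefficient vectors within $1/(2L)$. Each chain of linked kinks is one estimated type.

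For a chain with one kink, keep the slopes $\hat a\mp\hat\beta/2$. For a longer chain, estimate the inner slopes by the chords between consecutive points $(\hat t,\hat v)$. Estimate each outer slope by $2\hat a$ minus the adjacent inner slope, using $\hat a$ at the kink that they share.

*Stage 2.2. Two or more periods.* Assign $\hat t$ and $\hat t'$ to the same type if
$$\big|\mathbb P_3X^{(1)}_{i1}(\hat t,m^{-1/12})\,X^{(1)}_{i2}(\hat t',m^{-1/12})\big|>1/\log m.\tag{3.1}$$
For each segment $\sigma$ of each type, choose an adjacent kink $\hat t$. Let $U_\sigma$ be whichever of $[\hat t+\delta_0,\hat t+2\delta_0]$ and $[\hat t-2\delta_0,\hat t-\delta_0]$ lies in the segment, where $\delta_0$ is a small constant. Put $J=\lceil\log_2(1/h_*)\rceil$ and
$$\mathcal K=\Big\{(k_1,\dots,k_{n-1})\in\mathbb Z^{n-1}:\ k_j\ge J/n,\ \sum_jk_j=J\Big\}.$$
Define
$$Z_{i\sigma}=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\prod_{j=1}^{n-1}X^{(1)}_{ij}(\hat t,2^{-k_j}),\qquad V_{i\sigma}(\vartheta_\sigma)=I(x_{in}\in U_\sigma)\binom1{x_{in}}\psi\{y_{in}-(1,x_{in})\vartheta_\sigma\}.$$
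Estimate the intercept and slope of the segment by minimizing $|\mathbb P_3Z_{i\sigma}V_{i\sigma}(\vartheta_\sigma)|$ over $\vartheta_\sigma\in[-L,L]^2$.

**Stage 3. Final estimation.**

This stage is used only if $n$ is at least the estimated number of types. Let $\vartheta$ stack all the $\vartheta_\sigma$. Consider a segment $\sigma$ of type $g$, with its chosen kink $\hat t$. Give each type $g'\ne g$ its own period $j(g')<n$, and let $\ell_{g'}(\cdot;\vartheta)$ be the line of the segment of type $g'$ that covers $\hat t$. For a small constant $h_0$, put
$$Z^*_{i\sigma}(\vartheta)=\prod_{g'\ne g}\kappa_{1,h_0}(x_{ij(g')}-\hat t)\,\psi\{y_{ij(g')}-\ell_{g'}(x_{ij(g')};\vartheta)\}.$$
Minimize $\sum_\sigma|\mathbb P_3Z^*_{i\sigma}(\vartheta)V_{i\sigma}(\vartheta_\sigma)|$ within distance $1/\log m$ of the Stage 2.2 estimate. Re-estimate each kink by intersecting its two fitted lines.

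**Remark 1.** No individual is ever classified. The signed weight $Z_{i\sigma}$ has conditional mean close to zero unless individual $i$ has a kink near $\hat t$. Its $|\mathcal K|$ summands obey the same bias bound and have disjoint supports. Averaging them therefore reduces the variance by a factor of order $(\log m)^{n-2}$.

## 4 Asymptotic Properties

Throughout, $n$ and $G\ge3$ are fixed and $m\to\infty$. For a kink or slope $\theta$, define $r_m(\theta)$ by Table 1.

**Table 1.** The rates $r_m(\theta)$.

| Parameter $\theta$ | $n=1$ | $2\le n<G$ | $n\ge G$ |
|---|---|---|---|
| Kink location | $m^{-\frac{s}{2s+1}}$ | $m^{-\frac{s}{2s+1}}$ | $m^{-1/2}$ |
| Inner slope | $m^{-\frac{s-1}{2s+1}}$ | $\{m(\log m)^{n-2}\}^{-\frac{s-1}{2s+1}}$ | $m^{-1/2}$ |
| Outer slope, $K_g\ge2$ | $m^{-\frac{s-2}{2s+1}}$ | $\{m(\log m)^{n-2}\}^{-\frac{s-1}{2s+1}}$ | $m^{-1/2}$ |
| Slope, $K_g=1$ | $m^{-\frac{s-3}{2s+1}}$ | $\{m(\log m)^{n-2}\}^{-\frac{s-1}{2s+1}}$ | $m^{-1/2}$ |

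**Theorem 4.1.** *(Upper bounds). Let $s>1$, and let $s>3$ if $n=1$. Uniformly over $\mathcal P_n(s,L)$:*

*(1) with probability tending to one, the procedure recovers $G$, every $K_g$, and the assignment of kinks to types;*

*(2) $\hat\theta-\theta=O_P\{r_m(\theta)\}$ for every kink and every slope $\theta$.*

The matching lower bounds do not rely on specially chosen curves. Call $(q_1,\dots,q_G)$ *regular* if every curve has a kink, no two curves share a kink, and the $G$ curves take distinct values at every kink. For $n=1$, require also that the lines compared in (C5) are distinct.

**Theorem 4.2.** *(Lower bounds). Let $s$ be as in Theorem 4.1, and fix any regular $(q_1,\dots,q_G)$. There are $L_0$ and $c>0$ such that the following holds for all $L\ge L_0$, every kink or slope $\theta$, and all large $m$:*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P_n(s,L)}P\{|\hat\theta-\theta|\ge c\,r_m(\theta)\}\ge\frac14.$$
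*The bound remains true if the curve containing $\theta$ is confined to any fixed neighbourhood of the given one, and all other curves are known.*

Thus every entry of Table 1 is the exact minimax rate. In this model, the $N^{-1/2}$ rate of Sun et al. (2024) extends to panels with $G$ periods, and to no shorter ones.

**Theorem 4.3.** *(Failure of identification). In each case below, for $L$ large enough, there are two models with the same distribution of the data and different values of the stated slope. In (1) and (2), one of the models may have any prescribed regular curves that include a curve of the stated kind.*

*(1) Let $n=1$ and assume (C1)–(C5). This happens for a slope of a one-kink curve if $1<s\le3$, and for any outer slope if $1<s\le2$.*

*(2) Let $n=1$, $\tau=1/2$ and $s>1$, and drop (C4). This happens for a slope of a one-kink curve whose errors are conditionally symmetric in both models.*

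*(3) Let $1\le n<G$ and $s>1$, and assume only (C1) and (C3). This happens for a slope in a model where all curves share one kink.*

Theorems 4.1 and 4.3(1) show that one period identifies all slopes throughout the class exactly when $s>3$.

**Remark 2.** For $n\ge2$, the lower bounds use densities that vary within a type. We make no claim about the smaller model with a single density per type. We also do not treat serial dependence, additional covariates, or adaptation to unknown $s$.

# Supplement

## A Notation and a Basic Expansion

The constants $c,C>0$ may change from line to line and do not depend on $m$. In Sections A and B, they and all order terms are uniform over the class and over individuals. We write $E_i$ for expectation given $(g_i,f_i)$, with estimates from earlier parts of the sample held fixed.

By (2.2),
$$H_i(z,x):=\int\psi(e+z)f_i(e,x)\,de=\int_{-z}^0f_i(e,x)\,de=\partial_z\int\rho_\tau(e+z)f_i(e,x)\,de.\tag{S.1}$$
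The density $f_i$ is nonnegative and Lipschitz, and $f_i(0,t)\ge1/L$ at each kink $t$ of $q_{g_i}$. We can therefore choose $\delta_0<1/(3L)$ so that, for $z$ in any fixed bounded set,
$$zH_i(z,x)\ge cz^2\qquad\text{whenever }|x-t|\le3\delta_0.\tag{S.2}$$

We use the following case of Theorem 2.14.1 of van der Vaart and Wellner (1996). Let a suitably measurable class have envelope $F$. Suppose that its $L_2(Q)$ covering number at radius $\epsilon\|F\|_{Q,2}$ is at most $(C/\epsilon)^C$ for all discrete $Q$ and $0<\epsilon<1$. Then
$$E\sup_f|\mathbb P_3f-Ef|\le C(EF^2/m)^{1/2}.\tag{S.3}$$
Each class used below satisfies this condition. It is either Lipschitz in a bounded finite-dimensional parameter, or a fixed function times a finite product of bounded VC classes.

**Lemma A.1.** *Let $F(y,x)$ be $\arctan y$, $\rho_\tau(y-\ell(x))$ or $\psi(y-\ell(x))$, where $\ell$ is a line with bounded coefficients. Let $d\le s_0$, $\lambda<1/(2L)$ and $[t_0-\lambda,t_0+\lambda]\subset[0,1]$. If this interval contains no kink of $q_{g_i}$, then*
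$$E_i\{\kappa_{d,\lambda}(x_{ij}-t_0)F(y_{ij},x_{ij})\}=O(\lambda^{s-d}).$$
*If $q_{g_i}$ has a kink $t$ with $|t-t_0|\le\lambda/2$, then this expectation is $B_i^{(d)}(t_0-t)/d!+O(\lambda^{s-d})$, where*
$$B_i(u)=\int\{F(v+\alpha_+u+e,t+u)-F(v+\alpha_-u+e,t+u)\}f_i(e,t+u)\,de$$
*has bounded $C^s$ norm.*

*Proof.* For a line $\ell_1$ with bounded coefficients, the function $x\mapsto\int F(\ell_1(x)+e,x)f_i(e,x)\,de$ has bounded $C^s$ norm. For the arctangent, differentiate under the integral. In the other two cases, substitute $e'=e+\ell_1(x)-\ell(x)$. This moves all dependence on $x$ into $f_i$, and $(1+|e|)W(e)$ is integrable.

Consequently, on the interval, $\int F(q_{g_i}(x)+e,x)f_i(e,x)\,de$ is a $C^s$ function, plus $I(x>t)B_i(x-t)$ if there is a kink. Wherever the kernel is nonzero, $I(x>t)=I(x>t_0)$. Expand both parts at $t_0$. The kernel annihilates polynomials of degree at most $s_0$, and its right half extracts the coefficient of $(x-t_0)^d$. The remainders contribute $O(\lambda^{s-d})$. ∎

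For $F=\arctan y$, we have
$$B_i(0)=0,\qquad B_i'(0)=\beta\int\frac{f_i(e,t)}{1+(v+e)^2}\,de,\qquad \operatorname{sign}(\beta)B_i'(u)\ge c\quad\text{for }|u|\le c.\tag{S.4}$$

## B Proof of Theorem 4.1

**Stage 1.** The summands in Step 1 are $O(h^{-2})$ and have variance $O(h^{-3})$. By Bernstein's inequality, all $O(1/h)$ averages are within $Ch^{s-1}(\log m)^{1/2}$ of their means, with probability tending to one.

By Lemma A.1, the mean is $O(h^{s-1})$ at grid points farther than $h/2$ from every kink. By (C1), (C2) and (S.4), its absolute value is at least $c$ at grid points within $h/4$ of a kink. Hence, with probability tending to one, there is exactly one $\tilde t$ for each kink $t$, and $|\tilde t-t|\le h/2$.

Let $t$ belong to type $g$, and put $B=E\{I(g_i=g)B_i\}$. The $d$th coefficient of $\hat B$ has mean $B^{(d)}(\tilde t-t)/d!+O(h^{s-d})$. Its variance is $O(m^{-1}h^{-2d-1})=O(h^{2(s-d)})$. Therefore
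$$\sup_{|x-\tilde t|\le h/2}|\hat B(x)-B(x-t)|=O_P(h^s).$$
Since $B(0)=0$ and $|B(u)|\ge c|u|$ near zero, it follows that $\hat t-t=O_P(h^s)$.

From now on we condition on the first two parts of the sample. We may assume that $|\hat t-t|\le Ch^s$ for all kinks, since this event has probability arbitrarily close to one when $C$ is large.

**One period.** Apply Lemma A.1 with $F=\rho_\tau\{y-b-a(x-\hat t)\}$, and define $B$ as before. Put $\eta=v-b-a(t-\hat t)$ and $\zeta=\bar\alpha-a$. By (S.1),
$$B(u)=u\int_{-\beta/2}^{\beta/2}H\{\eta+(\zeta+\nu)u,\ t+u\}\,d\nu.$$
With $H$ and its derivatives evaluated at $(\eta,t)$, this gives
$$B'(0)=\beta H,\qquad \frac{B''(0)}2=\beta(\zeta H_z+H_x),\qquad \frac{B'''(0)}6=\frac\beta2\Big\{\Big(\zeta^2+\frac{\beta^2}{12}\Big)H_{zz}+2\zeta H_{zx}+H_{xx}\Big\}.\tag{S.5}$$
Since $H(0,x)=0$ for all $x$, both $H_x$ and $H_{xx}$ are $O(|\eta|)$. Taking $\hat t=t$ proves (2.3).

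For $d\le3$, replacing $B^{(d)}(\hat t-t)$ by $B^{(d)}(0)$ costs $O(h^{s\min(1,s-d)})=O(h^{s-d})$. The class defining $\hat M_d$ has envelope $C|\kappa_{d,h}(x-\hat t)|(1+|y|)$. Its second moment is $O(h^{-2d-1})$, because $e^2W(e)$ is integrable. By (S.3),
$$\hat M_d(b,a)=B^{(d)}(0)/d!+O_P(h^{s-d})\quad\text{uniformly over bounded }(b,a).\tag{S.6}$$

Write $\Gamma(b)=\beta H(v-b,t)$. Then $\hat M_1(b,0)=\Gamma(b)+O_P(h^{s-1})$ uniformly. We have $\Gamma(v)=0$, and $|\Gamma(b)|\ge c|b-v|$ by (S.2). Hence $\hat v-v=O_P(h^{s-1})$. Moreover, $\hat M_1(\hat v-1,0)$ has the sign of $\beta$ with probability tending to one.

At $b=\hat v$ we have $\eta=O_P(h^{s-1})$, uniformly in $|a|\le L$. Thus
$$\hat M_2(\hat v,a)=\beta H_z(0,t)(\bar\alpha-a)+O_P(h^{s-2})$$
uniformly. Since $H_z(0,t)\ge L^{-2}$, we obtain $\hat a-\bar\alpha=O_P(h^{s-2})$.

Equations (S.5) and (S.6) now give
$$\hat M_3(\hat v,\hat a)=\beta^2\Gamma''(v)/24+O_P(h^{s-3}).$$
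Taylor's theorem and the choice of the weights $w_l$ give
$$\hat M''=\Gamma''(\hat v)+O(h^{s-2})+h^{-2}O_P(h^{s-1})=\Gamma''(v)+O_P(h^{s-3}).$$
By (C1) and (C4), $|\Gamma''(v)|\ge L^{-3}$. Hence $\hat\beta-\beta=O_P(h^{s-3})$.

All entering and leaving lines are therefore estimated consistently. By (C5), the links are correct with probability tending to one. The chords have error $O_P(h^{s-1})$. The outer slopes derived from them have error $O_P(h^{s-2})$, and the slopes of one-kink curves have error $O_P(h^{s-3})$.

**Two or more periods.** The statistic in (3.1) has variance $O(m^{-1/2})$. Conditional independence, Lemma A.1 and (S.4) show that its mean is $O(m^{-(s-1)/12})$ if the two kinks belong to different types, and is bounded away from zero otherwise. The grouping is therefore correct with probability tending to one.

Fix a segment $\sigma$ of type $g$, with true coefficients $\vartheta^0_\sigma$. Since $h^s=o(h_*)$, Lemma A.1 applies at every scale in $\mathcal K$.

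- If $g_i\ne g$, each product has conditional mean $O(\prod_j2^{-k_j(s-1)})$. Thus $E_iZ_{i\sigma}=O(h_*^{s-1})$.
- If $g_i=g$, then $E_iZ_{i\sigma}=B_i'(0)^{n-1}+o(1)$, with $B_i$ as in (S.4). This has a fixed sign and is bounded away from zero.

For $g_i=g$, (S.1) and (S.2) also give
$$E_iV_{i\sigma}(\vartheta_\sigma^0)=0,\qquad(\vartheta^0_\sigma-\vartheta_\sigma)^{\rm T}E_iV_{i\sigma}(\vartheta_\sigma)\ge c|\vartheta_\sigma-\vartheta^0_\sigma|^2.\tag{S.7}$$
The variables $Z_{i\sigma}$ and $V_{i\sigma}$ use different periods. Hence $EZ_{i\sigma}V_{i\sigma}(\vartheta_\sigma^0)=O(h_*^{s-1})$, and
$$|EZ_{i\sigma}V_{i\sigma}(\vartheta_\sigma)|\ge c|\vartheta_\sigma-\vartheta_\sigma^0|-Ch_*^{s-1}.$$

Kernels at different dyadic scales are never nonzero together, so at most one summand of $Z_{i\sigma}$ is nonzero. Since $|\mathcal K|\asymp J^{n-2}$,
$$\frac{EZ_{i\sigma}^2}m\le\frac{C2^{3J}}{m|\mathcal K|}\le Ch_*^{2(s-1)}.$$
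By (S.3), the minimizer has error $O_P(h_*^{s-1})$.

**At least $G$ periods.** With probability tending to one, the search region of Stage 3 contains $\vartheta^0$ and lies within $2/\log m$ of it. The factor of $Z^*_{i\sigma}(\vartheta)$ indexed by $g'$ has conditional mean
$$\int\kappa_{1,h_0}(x-\hat t)\,H_i\{q_{g_i}(x)-\ell_{g'}(x;\vartheta),x\}\,dx.$$

If $g_i=g$, Lemma A.1 shows that this equals
$$\beta f_i\{\ell_{g'}(t;\vartheta)-v,t\}+O(h_0^{s-1})+o(1).$$
By (C3), for small $h_0$ it has the sign of $\beta$ and is bounded away from zero.

If $g_i\neq g$, all factors have bounded conditional means. In the factor with $g'=g_i$, the function $z(x)=q_{g_i}(x)-\ell_{g'}(x;\vartheta)$ is affine on the window, with coefficients $O(|\vartheta-\vartheta^0|)$. Because $H_i(z,x)=z\int_0^1f_i(-\nu z,x)\,d\nu$, the function $H_i(z(x),x)$ has $C^s$ norm $O(|\vartheta-\vartheta^0|)$. The mean of that factor is thus $O(h_0^{s-1}|\vartheta-\vartheta^0|)$.

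Together with (S.7), these facts show that every moment vanishes at $\vartheta^0$, and that
$$\sum_\sigma|EZ^*_{i\sigma}(\vartheta)V_{i\sigma}(\vartheta_\sigma)|\ge(c-Ch_0^{s-1})|\vartheta-\vartheta^0|.$$
Here $c$ and $C$ do not depend on $h_0$. Fix $h_0$ with $Ch_0^{s-1}\le c/2$. The envelopes are then bounded, and (S.3) gives error $O_P(m^{-1/2})$. The intersections of consecutive lines have the same rate, because $|\beta|\ge1/L$. ∎

## C Proof of Theorem 4.2

We change one curve and let the unknown densities of the other types cancel most of the change. Constants may now depend on the given curves, but not on $L$, $m$ or the perturbation size $\varepsilon$.

### C.1 Set-up

Relabel the types so that $\theta$ belongs to $q_1$. Let $\mathcal T$ be the set of its kinks, and call types $2,\dots,G$ the *background*.

Choose $\gamma>0$ so that, at each $t\in\mathcal T$, the values $q_g(t)$ are at least $6\gamma$ apart. Choose $\delta>0$ so that $\delta|\alpha_{g,k}|\le\gamma$ for all slopes, and so that the intervals $[t-2\delta,t+2\delta]$, $t\in\mathcal T$, are disjoint subsets of $(0,1)$ containing no background kink. Put $I_t=[t-\delta,t+\delta]$ and $\mathcal I=\bigcup_tI_t$.

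Let $\xi_{t,g}(y)$ be a $C^\infty$ function equal to one within $2\gamma$ of $q_g(t)$, and to zero beyond $3\gamma$. For any smooth compactly supported $\xi$,
$$\int\psi(y-z)\xi'(y)\,dy=-\xi(z).\tag{S.8}$$
Let $\chi$ be a nondecreasing $C^\infty$ function with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.

Choose a $C^\infty$ density $\phi$, with distribution function $\Phi$, such that
$$\Phi(0)=\tau,\qquad\phi'(0)\ne0,\qquad\phi\ge cW,\qquad|\phi^{(k)}|\le C_kW\quad(k\ge0).$$
One can take $W$ times a suitable positive smooth function that is constant on each of the two tails. Let $\omega$ be a $C^\infty$ density supported in $\mathcal I$ and positive on $\mathcal T$. Define
$$p(y,x)=\omega(x)\phi(y-q_1(x)),\qquad p_g(y,x)=\phi(y-q_g(x))\quad(g\ge2).$$

Call $f(y-q(x),x)$ *admissible for $q$* if:

- $f$ is nonnegative, satisfies (2.2), has integral in $[1/2,2]$, and has $\|f\|_s\le C$;
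- at each kink $t$ of $q$, $f(\cdot,t)\ge cW$ and $\partial_ef(0,t)/\phi'(0)\ge c$.

After normalization, individuals with such densities satisfy (C3) and (C4) for large $L$.

Let $\mathcal H$ be the space of functions $D(y,x)$ with $\|D\|_s<\infty$ that vanish for $x\notin\mathcal I$. Put
$$\Lambda_gD(x)=\int\psi(y-q_g(x))D(y,x)\,dy,$$
and call $D$ *neutral* if $\Lambda_gD\equiv0$ for all $g\ge2$.

Write $\operatorname{Sym}$ for averaging over permutations of the periods. A function $T$ has *cost at most $A$* if it is a finite sum
$$T=\sum_l\operatorname{Sym}(D_{l1}\otimes\dots\otimes D_{ln}),\qquad D_{lj}\in\mathcal H,\qquad\sum_l\prod_j\|D_{lj}\|_s\le A,$$
in which each term has at most $G-2$ factors that are not neutral.

Finally, put $\|R\|_2^2=\int R^2/\prod_jW(y_j)$. This norm is multiplicative on tensor products, and $\operatorname{Sym}$ does not increase it.

### C.2 Two lemmas

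**Lemma C.1.** *Let $\tilde p$ be admissible for a curve $\tilde q$ whose parameters are sufficiently close to those of $q_1$. Suppose that $\tilde p^{\otimes n}-p^{\otimes n}=T+R$, where $T$ has cost at most $A$. Then, for $L\ge L_0(A)$, the class $\mathcal P_n(s,L)$ contains models with curves $(q_1,q_2,\dots,q_G)$ and $(\tilde q,q_2,\dots,q_G)$ whose samples of $m$ individuals are within total variation distance $Cm^{1/2}\|R\|_2$.*

*Proof.* For $D\in\mathcal H$ and $g\ge2$, define $D^{(g)}(y,x)=-\xi_{t,g}'(y)\Lambda_gD(x)$ for $x\in I_t$, and zero elsewhere. Since $q_g$ is affine near each $I_t$, we have $\|D^{(g)}\|_s\le C\|D\|_s$. By (S.8),
$$\Lambda_{g'}D^{(g)}=I(g'=g)\Lambda_gD\qquad(g,g'\ge2).$$
Thus $D$ is the sum of a neutral function and the functions $D^{(g)}$, each of which violates at most one background restriction.

Decompose every non-neutral factor of $T$ in this way, and expand. Each resulting product violates at most $G-2$ of the $G-1$ background restrictions. Hence, for each product, some $\Lambda_g$ annihilates all its factors $D_1,\dots,D_n$. Scale these factors to have norm one, and use the polarization identity
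$$n!\,a_0^n\operatorname{Sym}(D_1\otimes\dots\otimes D_n)=\sum_{\mathcal S\subseteq\{1,\dots,n\}}(-1)^{n-|\mathcal S|}\Big(p_g+a_0\sum_{j\in\mathcal S}D_j\Big)^{\otimes n}.$$
For a small constant $a_0$, every function in parentheses is admissible for $q_g$. It is at least $cW$ and satisfies the quantile restriction. It is also smooth in $(y-q_g(x),x)$, because $q_g$ is affine near each $I_t$.

Collecting signs gives $T=T^+-T^-$. Here $T^\pm$ are nonnegative combinations of $n$th tensor powers of admissible background functions, with total coefficient at most $CA$. Put
$$Q=p^{\otimes n}+\sum_{g\ge2}p_g^{\otimes n}+T^+,\qquad\tilde Q=\tilde p^{\otimes n}+\sum_{g\ge2}p_g^{\otimes n}+T^-.$$
Their masses lie between $1$ and $C(1+A)$. After normalization, each is the density of one individual's data in a model with the stated curves. The type probabilities are bounded below, so both models lie in $\mathcal P_n(s,L)$ for large $L$.

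Now $\tilde Q-Q=R$ and $Q\ge c\prod_jW(y_j)$. Therefore
$$\int(\tilde Q^{1/2}-Q^{1/2})^2\le\int R^2/Q\le C\|R\|_2^2.$$
Normalization projects both square roots onto the unit ball of $L_2$, so it does not increase their distance. Squared Hellinger distance is subadditive over independent individuals, and Hellinger distance bounds total variation. ∎

Call a function *smooth of size $\varepsilon$* if its partial derivatives of each order $k\ge0$ are bounded by $C_k\varepsilon W$. Say that $D$ has *order $d$ and size $\varepsilon$* if it vanishes for $x\notin\mathcal I$ and, near each $I_t$,
$$D=D^\circ+I(x>t)(x-t)^dD^\bullet,$$
with $D^\circ$ and $D^\bullet$ smooth of size $\varepsilon$. For example, $p$ has order $1$ and size $1$.

Let $\varrho(x)=\operatorname{dist}(x,\mathcal T)/\delta$. Put $\pi_0=\chi(\varrho)$ and $\pi_k=\chi(2^k\varrho)-\chi(2^{k-1}\varrho)$ for $k\ge1$. These functions sum to one off $\mathcal T$. For $k\ge1$, $\pi_k$ is supported where $2^{-k-1}\le\varrho\le2^{-k+1}$.

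For $k\ge1$, set $D_{[k]}=\pi_kI(x>t)(x-t)^dD^\bullet$ on each $I_t$. The remaining part $D_{[0]}=D-\sum_{k\ge1}D_{[k]}$ is smooth. By scaling,
$$\|D_{[k]}\|_s\le C\varepsilon2^{k(s-d)},\qquad\|D_{[k]}\|_2\le C\varepsilon2^{-k(d+1/2)}.\tag{S.9}$$
Each point lies in at most four of the supports. Consequently, every finite sum satisfies
$$\Big\|\sum_ka_kD_{[k]}\Big\|_s\le C\max_k|a_k|\,\|D_{[k]}\|_s.\tag{S.10}$$

**Lemma C.2.** *For integers $0\le l<n$ and $J\ge0$, we can write $p^{\otimes l}=T_{l,J}+R_{l,J}$ with the following properties. The function $T_{l,J}$ is a finite sum of tensor products of members of $\mathcal H$, and the products of their $\|\cdot\|_s$ norms sum to at most $C2^{J(s-1)}$. Moreover,*
$$\|R_{l,J}\|_2\le C(J+1)^{(l-1)/2}2^{-3J/2}.$$

*Proof.* For $l=0$, take $T_{0,J}=1$ and $R_{0,J}=0$. For $l\ge1$, put
$$\Pi_k=\sum_{k_1+\dots+k_l=k}p_{[k_1]}\otimes\dots\otimes p_{[k_l]},\qquad T_{l,J}=\sum_{k\le J}\Pi_k.$$
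The sum $\Pi_k$ has at most $(k+1)^{l-1}$ terms, and at most $4^l$ are nonzero at any point. By (S.9), $\|\Pi_k\|_2^2\le C(k+1)^{l-1}2^{-3k}$. Summing the norms over $k>J$ bounds the remainder.

Bounding the terms of $\Pi_k$ separately in $\|\cdot\|_s$ would lose a power of $k$. Instead, let $z$ range over the $(lk+1)$th roots of unity. Orthogonality gives
$$\Pi_k=\frac{2^{k(s-1)}}{lk+1}\sum_zz^{-k}\Big(\sum_{j=0}^kz^j2^{-j(s-1)}p_{[j]}\Big)^{\otimes l}.$$
By (S.9) and (S.10), the real and imaginary parts of the inner sum have bounded $\|\cdot\|_s$ norms. Taking real parts represents $\Pi_k$ with total norm product at most $C2^{k(s-1)}$. Sum over $k\le J$. ∎

### C.3 The alternatives

In each case we change $\theta$ by an amount proportional to $\varepsilon=c_0r_m(\theta)$, where $0<c_0\le1$. We show that $T$ has bounded cost and that $m^{1/2}\|R\|_2\le Cc_0$. For small $c_0$, Lemma C.1 then gives two models within total variation distance $1/2$. Under one of them, any estimator errs by at least half the change in $\theta$ with probability at least $1/4$. This proves the theorem.

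**Case 1: slopes, $n=1$.** Keep the kink locations, and define $\tilde q$ as follows.

- For an inner slope, increase it by $\varepsilon$, keeping the other slopes and $c_{1,1}$. Put $d=1$.
- For an outer slope with $K_1\ge2$, increase it by $\varepsilon$, keeping all the points $(t,q_1(t))$, $t\in\mathcal T$. Put $d=2$.
- For $K_1=1$, replace $\alpha_\pm$ by $\alpha_\pm\pm\varepsilon/2$, keeping $v$. Put $d=3$.

Let $\tilde\beta$ be the new slope change at $t$. On each $I_t$, set
$$\tilde p(y,x)=(\beta/\tilde\beta)\,\omega(x)\phi(y-\tilde q(x)).$$
This function is admissible. We claim that $D=\tilde p-p$ has order $d$ and size $\varepsilon$.

The left and right expressions for $D$ at $t$ extend to smooth functions of size $\varepsilon$. By Taylor's theorem, it suffices to show that their difference is $O(|u|^d)$, where $u=x-t$. For $d=1$, this is continuity.

For $d=2$, only one interval $I_t$ is affected. The difference of the two expressions for $p$ is
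$$-\beta u\,\omega(x)\phi'(y-v)+O(u^2).$$
The factor $\beta/\tilde\beta$ gives $\tilde p$ the same leading term.

For $d=3$, put $w=y-v-\bar\alpha u$. The difference for $p$ is
$$\omega(x)\{\phi(w-\beta u/2)-\phi(w+\beta u/2)\}=-\beta u\,\omega(x)\phi'(w)+O(|u|^3).\tag{S.11}$$
Again $\tilde p$ has the same leading term, because $v$ and $\bar\alpha$ are unchanged. This proves the claim.

Choose $J$ with $2^{-J}\asymp h$, and take $T=\sum_{k\le J}D_{[k]}$. One non-neutral factor is allowed, since $G\ge3$. With $\varepsilon=c_0h^{s-d}$, (S.9) and (S.10) bound the cost by $C$. They also give
$$m^{1/2}\|R\|_2\le Cm^{1/2}\varepsilon h^{d+1/2}=Cc_0.$$

**Case 2: slopes, $2\le n<G$.** Let $\varepsilon=c_0h_*^{s-1}$. Increase the slope by $\varepsilon$, keeping the kinks, the other slopes and $c_{1,1}$.

At $t\in\mathcal T$, let $\ell_\pm$ and $\tilde\ell_\pm$ be the old and new adjacent lines, and put $\Delta_\pm=\tilde\ell_\pm-\ell_\pm$. The affine function
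$$\Upsilon(y,x)=\Delta_-(x)+\frac{\tilde\beta-\beta}{\tilde\beta}\{y-\tilde\ell_-(x)\}$$
has coefficients $O(\varepsilon)$, and satisfies $\Upsilon(\tilde\ell_\pm(x),x)=\Delta_\pm(x)$ for all $x$. On $I_t$, define
$$S(y,x)=\omega(x)\,\partial_y\big[\xi_{t,1}(y)\{\tau-\Phi(\Upsilon(y,x))\}\big],$$
$$f_\pm(e,x)=\omega(x)\phi(e+\Delta_\pm(x))+S(e+\tilde\ell_\pm(x),x).$$
The function $S$ is smooth of size $\varepsilon$, and it is neutral by (S.8).

The first term of $f_\pm$ contributes $\omega\{\tau-\Phi(\Delta_\pm)\}$ to (2.2). By (S.8), the second contributes its negative. Hence both functions satisfy (2.2). They are nonnegative, since $|f_\pm-\omega\phi|\le C\varepsilon\omega W$. Their difference is smooth of size $\varepsilon$ and vanishes at $x=t$.

On $I_t$, put
$$\tilde f=f_-+\chi\{(x-t)/h_*\}(f_+-f_-),\qquad\tilde p(y,x)=\tilde f(y-\tilde q(x),x).$$
At each $x$, $\tilde f$ is a convex combination of $f_-$ and $f_+$. Also $\|\tilde f\|_s\le C+C\varepsilon h_*^{1-s}\le C$. Thus $\tilde p$ is admissible.

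We have $\tilde p=p+S$ except where $0<x-t<h_*$, and there the difference is $O(\varepsilon h_*W)$. By telescoping,
$$\|\tilde p^{\otimes n}-(p+S)^{\otimes n}\|_2\le C\varepsilon h_*^{3/2}.$$
Next,
$$(p+S)^{\otimes n}-p^{\otimes n}=\sum_{l=0}^{n-1}\binom nl\operatorname{Sym}\big(p^{\otimes l}\otimes S^{\otimes(n-l)}\big).\tag{S.12}$$
Choose $J$ with $2^{-J}\asymp h_*$, and form $T$ by replacing $p^{\otimes l}$ with $T_{l,J}$. Each term has at most $n-1\le G-2$ non-neutral factors. By Lemma C.2, the cost is at most $C\varepsilon2^{J(s-1)}\le C$. The total remainder satisfies
$$m\|R\|_2^2\le Cm\,\varepsilon^2J^{n-2}h_*^3\le Cc_0^2.$$

**Case 3: kinks, $1\le n<G$.** Let $\varepsilon=c_0h^s$. Move the kink from $t$ to $t+\varepsilon$ by setting
$$\tilde q(x)=q_1(x)+\beta\{(x-t-\varepsilon)_+-(x-t)_+\}.$$
Choose a smooth $\xi$ supported in $[-\gamma,\gamma]$ with $\xi(0)=1$. Put $\mu=\tau-\Phi(-\beta\varepsilon)=O(\varepsilon)$, and define
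$$f^*(e,x)=\omega(x)\{\phi(e-\beta\varepsilon)+\mu\xi'(e)\},\qquad\tilde f=\omega\phi+\chi\{(x-t)/h\}(f^*-\omega\phi).$$
The function $f^*$ is nonnegative, and satisfies (2.2) by (S.8). Since $\|\tilde f\|_s\le C+C\varepsilon h^{-s}\le C$, the function $\tilde p(y,x)=\tilde f(y-\tilde q(x),x)$ is admissible.

Outside the strip $t<x<t+h$, we have $\tilde p=p+D$, where
$$D(y,x)=\mu\,\omega(x)I(x>t)\,\xi'(y-q_1(x)+\beta\varepsilon).$$
Inside the strip, $\tilde p-p-D=O(\varepsilon W)$. By (S.8), $D$ is neutral, and hence so is each $\pi_kD$. Scaling gives
$$\|\pi_kD\|_s\le C\varepsilon2^{ks},\qquad\|\pi_kD\|_2\le C\varepsilon2^{-k/2}.$$
Choose $J$ with $2^{-J}\asymp h$, and put $S=\sum_{k\le J}\pi_kD$. Then $S$ is neutral, $\|S\|_s\le C$, and
$$\|\tilde p^{\otimes n}-(p+S)^{\otimes n}\|_2\le C\varepsilon h^{1/2}.$$

In each term of (S.12), expand one copy of $S$. In the summand containing $\pi_kD$, replace $p^{\otimes l}$ with $T_{l,J-k}$. The resulting $T$ has cost at most
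$$C\varepsilon\sum_{k\le J}2^{ks}2^{(J-k)(s-1)}\le C\varepsilon2^{Js}\le C.$$
The replacement error in $\|\cdot\|_2$ is at most
$$C\varepsilon\sum_{k\le J}2^{-k/2}(J-k+1)^n2^{-3(J-k)/2}\le C\varepsilon2^{-J/2}.$$
Hence $m\|R\|_2^2\le Cm\varepsilon^2h=Cc_0^2$.

**Case 4: $n\ge G$.** Change $\theta$ by $\varepsilon=c_0m^{-1/2}$ as in Case 2 or Case 3. Take $\tilde p=\omega(x)\phi(y-\tilde q(x))$ and $T=0$. Since $\sup_x|\tilde q-q_1|\le C\varepsilon$, we have $\|R\|_2\le C\varepsilon$. ∎

## D Proof of Theorem 4.3

Fix a small $\varepsilon>0$. In each part we apply the construction of Lemma C.1 with $R=0$, so that the two models have identical distributions.

(1) Use Case 1 with $d=3$ or $d=2$. If $s\le d$, then $I(u>0)u^d$ has finite $C^s$ norm on bounded intervals. Hence $D\in\mathcal H$, and we can take $T=D$.

(2) For type 1, take $\phi$ to be the $t(3)$ density, and drop the derivative requirement from admissibility. Change the slopes as in Case 1 with $d=3$. Write
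$$\frac{\sinh(\beta z/2)}{\sinh(\tilde\beta z/2)}=\sum_{k\ge0}b_kz^{2k}$$
near $z=0$. Then $b_0=1+O(\varepsilon)$, and $b_k=O(\varepsilon)$ for each $k\ge1$. Choose an integer $M$ with $2M+1\ge s$, and set
$$\tilde f(e,x)=\omega(x)\sum_{k<M}b_k(x-t)^{2k}\phi^{(2k)}(e),\qquad \tilde p(y,x)=\tilde f(y-\tilde q(x),x).$$
For small $\varepsilon$, the function $\tilde f$ is nonnegative. It is even in $e$, so it satisfies (2.2) at $\tau=1/2$.

Apart from the factor $\omega$, the Taylor series in $u$ of the left side of (S.11), at fixed $w$, is $-2\sinh(\beta u\partial_w/2)\phi(w)$. The corresponding series for $\tilde p$ is
$$-2\sinh(\tilde\beta u\partial_w/2)\sum_{k<M}b_k(u\partial_w)^{2k}\phi(w).$$
The two series agree through degree $2M$. Thus $\tilde p-p$ has order $2M+1\ge s$ and belongs to $\mathcal H$. Take $T=\tilde p-p$.

(3) Start with $G$ straight lines that take distinct values at some $t\in(0,1)$, and use the set-up of Section C.1 with $\mathcal T=\{t\}$. Now $p\in\mathcal H$.

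Change the slope of $q_1$ by $\varepsilon$, and define $S$ as in Case 2 with $\Upsilon(y,x)=\tilde q(x)-q_1(x)$. Then $\tilde p=p+S$ is admissible. The whole of (S.12) has finite cost, because $n-1\le G-2$. Hence $R=0$.

Finally, add $(x_{ij}-t)_+$ to every response in both models. The two distributions remain equal, the slopes of the first curve remain different, and all curves now share the kink $t$. Every density in the construction is at least $cW$ at $x=t$, so (C1) and (C3) hold for large $L$. ∎
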